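\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\AB}{\mathbf{A}}\newcommand{\BB}{\mathbf{B}}\newcommand{\CB}{\mathbf{C}}
\newcommand{\DB}{\mathbf{D}}\newcommand{\LB}{\mathbf{L}}\newcommand{\PB}{\mathbf{P}}
\newcommand{\QB}{\mathbf{Q}}\newcommand{\RB}{\mathbf{R}}\newcommand{\SB}{\mathbf{S}}
\newcommand{\TB}{\mathbf{T}}\newcommand{\WB}{\mathbf{W}}\newcommand{\XB}{\mathbf{X}}
\newcommand{\pB}{\mathbf{p}}\newcommand{\qB}{\mathbf{q}}\newcommand{\uB}{\mathbf{u}}
\newcommand{\vB}{\mathbf{v}}\newcommand{\fB}{\mathbf{f}}\newcommand{\gB}{\mathbf{g}}
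\newcommand{\OM}{\mathcal{O}}\newcommand{\GM}{\mathcal{G}}\newcommand{\FM}{\mathcal{F}}
\newcommand{\EBB}{\mathbb{E}}
\newcommand{\rankp}{\operatorname{rank}_+}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\cluster}{\operatorname{cluster}}
\newcommand{\Om}{\tilde\Omega_{r,\rho}(\pB,\qB)}

\title{Which Sinkhorn Plans Are Low-rank plus Sparse?\\ A Dichotomy for Graph Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic transport plan between two $n$-point measures is nearly rank one under strong regularization and, for generic costs, nearly sparse under weak regularization.
We ask whether it stays close to a low-rank plus sparse plan in between, and answer this for powers of shortest-path distances.
Call $nr+\rho$ the size of a plan made of $r$ non-negative rank-one terms and $\rho$ further non-negative entries.
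When the cost is the distance in a planar graph, or in any graph excluding a fixed minor, every entropic plan is within any fixed $\ell_1$ error of a feasible plan of size $\OM(n^{3/2})$.
The bound is optimal and does not depend on the regularization, the marginals or the edge lengths.
Every class of graphs that excludes no minor requires size $\Omega(n^2)$.
For the squared distance, or any power above one, the boundary moves: size $n^{3/2}$ suffices up to logarithms when the treewidth is bounded, and all other classes, planar graphs included, require $\Omega(n^2)$.
\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability measures through the geometry of the space that carries them.
On surface meshes and road networks, this geometry is the shortest-path metric of a graph \citep{solomon2015,choromanski2026}.

The plan computed in practice is usually the \emph{Sinkhorn plan}, which minimizes the transport cost minus $\eta$ times the entropy \citep{cuturi2013}.
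It has $n^2$ positive entries, so it is expensive to store and to apply.
Two regimes are easy.
As $\eta\to\infty$ the plan tends to a matrix of rank one.
As $\eta\to0$ it tends to an optimal plan, which for generic costs has fewer than $2n$ nonzero entries.

{\bf Low-rank and sparse transport plans.}
\citet{forrow2019} and \citet{scetbon2021} restrict OT to plans of small non-negative rank.
\citet{liu2021} enlarge this domain by adding a sparse non-negative matrix, and bound the error in terms of an assumed decomposition of the optimal plan.
Their domain contains both of the limits above.
It is therefore natural to ask whether it comes close to all the Sinkhorn plans between them.
To our knowledge this has not been studied.

{\bf Kernel approximation.}
For the squared Euclidean cost, \citet{altschuler2019} approximate the kernel $\exp(-\CB/\eta)$ by a low-rank matrix, whose rank grows as $\eta$ decreases.
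\citet{klicpera2021} add a sparse correction.
\citet{chen2021} do the same for attention matrices, and exhibit families on which the sum beats either summand.
None of these works gives a worst-case bound that is uniform in $\eta$.

{\bf Sinkhorn's method on graphs.}
The closest work is that of \citet{choromanski2026}, who represent the kernel exactly in near-linear space on graphs of very small treewidth.
On graphs of bounded genus and diameter $D$, they first pass to a metric of treewidth $\OM(\delta^{-1}(\log\log n)^2)$ with additive error $\delta D$.
This can change kernel entries by a factor $e^{\delta D/\eta}$, so the resulting guarantee for the plan needs a treewidth that grows with $D/\eta$.

This paper determines the worst-case size of a low-rank plus sparse approximation of the Sinkhorn plan, for every class of graphs and every power $\theta\ge1$ of the distance.
We prove the following.
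\begin{enumerate}
\item For $\theta=1$ on graphs excluding a minor, rank $\OM(n/k)$ and $k$ extra entries per row suffice, for every $k$ and every $\eta$. This trade-off is optimal for every $k$.
\item The worst-case size is either $n^{3/2}$ (up to logarithms when $\theta>1$) or $n^2$. The smaller value occurs exactly for classes with an excluded minor when $\theta=1$, and exactly for classes of bounded treewidth when $\theta>1$.
\item For $\theta=1$ on graphs excluding a minor, there is also a non-negative factorization with a near-linear number of nonzero entries. For $\theta>1$ this fails, even on planar graphs with $\OM(n)$ vertices.
\end{enumerate}
We compress the plan and not the kernel.
The main observation is that the region under each normalized row of the plan has area at most one, and is an additively weighted ball of the graph.
This lets us use known techniques for balls in minor-free graphs \citep{chepoi2007,bousquet2015,bousquet2021} and for packings of small sets \citep{haussler1995,dutta2016,mustafa2016}.
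The case $\theta>1$ differs because a power of a distance can simulate the distance plus an arbitrary rank-one matrix, and on a grid such sums produce every cost matrix.

\paragraph{Notation.}
Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$.
The $i$th row of $\XB$ is $\XB_i$.
We write $\|\XB\|_1=\sum_{ij}|X_{ij}|$, and $\|\XB\|_0$ counts nonzero entries.
Inequalities, minima, positive parts and exponentials of matrices are entrywise.
We write $\XB\simeq\XB'$ if $X_{ij}-X'_{ij}=f_i+g_j$ for some $\fB,\gB$.
A constant such as $c_h$ is positive, depends only on its subscript, and may change from one occurrence to the next.

\section{Preliminaries}
\subsection{Graph Metrics and Sinkhorn Plans}
Graphs are finite, undirected and connected.
Edges carry arbitrary non-negative lengths, and $d$ is the shortest-path distance.
A \emph{minor} of $G$ is a graph obtained from a subgraph of $G$ by contracting edges.
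A class \emph{excludes a minor} if, for some $h$, none of its members has the complete graph $K_h$ as a minor.
Examples are planar graphs ($h=5$), graphs of bounded genus and graphs of bounded treewidth.

Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be vertices of $G$, not necessarily distinct.
Let $\pB,\qB$ be positive probability vectors, and let $\Pi(\pB,\qB)$ be the set of non-negative matrices with row sums $\pB$ and column sums $\qB$.
For $\theta\ge1$, put $C_{ij}=d(x_i,y_j)^\theta$.
For $\eta>0$, the Sinkhorn plan minimizes $\langle\CB,\TB\rangle+\eta\sum_{ij}T_{ij}\log T_{ij}$ over $\Pi(\pB,\qB)$.
It is the unique element of $\Pi(\pB,\qB)$ of the form
\begin{equation}\label{eq:gibbs}
T_{ij}=\exp\big((f_i+g_j-C_{ij})/\eta\big)
\end{equation}
\citep{cuturi2013}.
In particular, any matrix of this form with total mass one is the Sinkhorn plan for its own marginals.
A \emph{Sinkhorn plan on $G$ with exponent $\theta$} is such a plan for some choice of edge lengths, support points, marginals and $\eta$.

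\subsection{Low-rank and Sparse Plans}
Let $\rankp(\LB)$ be the least number of non-negative rank-one matrices with sum $\LB$.
The domain of \citet{liu2021} is
\[
\Om=\big\{\LB+\SB\in\Pi(\pB,\qB)\ \big|\ \LB,\SB\ge0,\ \rankp(\LB)\le r,\ \|\SB\|_0\le\rho\big\}.
\]
A member of this set can be stored, and applied to a vector, at cost $\OM(nr+\rho)$.

\begin{definition}
For $\TB\in\Pi(\pB,\qB)$, $\size_\epsilon(\TB)$ is the least value of $nr+\rho$ for which some $\hat\TB\in\Om$ satisfies $\|\hat\TB-\TB\|_1\le\epsilon$.
\end{definition}
Taking $\SB=\TB$ shows that $\size_\epsilon(\TB)\le n^2$.

\section{Methodology}
Section~\ref{sec:approx} states the upper and lower bounds.
Section~\ref{sec:construction} describes the construction behind the upper bounds, and Section~\ref{sec:complexity} gives its running time.
Proofs not given here are in the appendix.

\subsection{Approximation of Sinkhorn Plans}\label{sec:approx}

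\begin{theorem}\label{thm:upper}
Let $G$ have no $K_h$ minor, where $h\ge3$, and let $\TB\in\Pi(\pB,\qB)$ be a Sinkhorn plan on $G$ with exponent $1$.
For all $k\in[n]$ and $\epsilon\in(0,1)$ there is $\hat\TB\in\Om$ with
\[
\|\hat\TB-\TB\|_1\le\epsilon,\qquad r\le \frac{c_h}{\epsilon^{h}}\cdot\frac nk,\qquad \rho\le nk .
\]
\end{theorem}
The number of vertices of $G$ plays no role.
The theorem therefore also covers the Euclidean distance in the plane: draw all segments $x_iy_j$ and place a vertex at every crossing.
For higher powers we need a stronger hypothesis.

\begin{theorem}\label{thm:tw}
Let $G$ have treewidth at most $\tau$, and let $\TB\in\Pi(\pB,\qB)$ be a Sinkhorn plan on $G$ with any exponent $\theta\ge1$.
Put $M=c_\tau\log^{\tau+1}(2n)$.
For all $k\in[n]$ and $\epsilon\in(0,1)$ there is $\hat\TB\in\Om$ with
\[
\|\hat\TB-\TB\|_1\le\epsilon,\qquad r=\OM\Big(\frac{M^6}{\epsilon^5}\cdot\frac nk\Big),\qquad \rho\le (M+1)nk .
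\]
\end{theorem}

The next theorem shows that the trade-off is tight and that both hypotheses are needed.
It does not require the approximation to have the correct marginals.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,\frac12)$ and $n\ge2$.
In each case below there is a Sinkhorn plan $\TB$ on $G$ with exponent $\theta$ for which the conclusion holds whenever $\LB,\SB\ge0$, $\rankp(\LB)\le r$, $\|\SB\|_0\le\rho$ and $\|\LB+\SB-\TB\|_1\le\epsilon$.
\begin{enumerate}
\item[(a)] For $\theta\ge1$, $k\in[n]$ and any $G$ with at least $n/k$ vertices: $r\ge c_\epsilon n/k$ or $\rho\ge c_\epsilon nk$.
\item[(b)] For $\theta=1$ and $G=K_{n,n}$: $r\ge c_\epsilon n$ or $\rho\ge c_\epsilon n^2$.
\item[(c)] For $\theta>1$ and some planar $G$ with $n^2+2n$ vertices: $r\ge c_\epsilon n$ or $\rho\ge c_\epsilon n^2$.
\item[(d)] For $\theta>1$, $n$ a fourth power, and some planar $G$ with $3n$ vertices: $r\ge c_\epsilon n^{3/4}$ or $\rho\ge c_\epsilon n^{7/4}$.
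\end{enumerate}
In (b)--(d) the support points are distinct, and $G$ may be replaced by any graph that has it as a minor.
\end{theorem}
By (a) with $k=1$ and with $k=n$, purely low-rank plans and purely sparse plans both need size $\Omega(n^2)$ in the worst case, even on a path.
The saving in Theorem~\ref{thm:upper} thus requires both components.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix $\epsilon\in(0,\frac12)$, $\theta\ge1$ and a class $\GM$ containing arbitrarily large graphs.
The maximum of $\size_\epsilon(\TB)$ over $n\times n$ Sinkhorn plans with exponent $\theta$ on members of $\GM$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& $\theta=1$ & $\theta>1$\\
\midrule
$\GM$ has bounded treewidth & $\Theta(n^{3/2})$ & $\Omega(n^{3/2})$ and $n^{3/2}\log^{\OM(1)}n$\\
$\GM$ excludes a minor but has unbounded treewidth & $\Theta(n^{3/2})$ & $\Theta(n^2)$\\
$\GM$ excludes no minor & $\Theta(n^2)$ & $\Theta(n^2)$\\
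\bottomrule
\end{tabular}
\end{center}
\end{corollary}
The entries of order $n^{3/2}$ are Theorems~\ref{thm:upper}, \ref{thm:tw} and~\ref{thm:lower}(a) with $k=\lceil\sqrt n\rceil$.
The quadratic entry for $\theta=1$ is Theorem~\ref{thm:lower}(b).
Those for $\theta>1$ follow from Theorem~\ref{thm:lower}(c), since a class of unbounded treewidth contains every planar graph as a minor \citep{robertson1986}.

The size $nr+\rho$ charges $n$ for each rank-one term.
If the factors are stored in sparse form, our construction gives a near-linear representation.

\begin{theorem}\label{thm:sparse}
Under the assumptions of Theorem~\ref{thm:upper}, there are matrices $\AB,\BB\ge0$ with $\AB\BB^\top\in\Pi(\pB,\qB)$, $\|\AB\BB^\top-\TB\|_1\le\epsilon$ and
\[
\|\AB\|_0+\|\BB\|_0\le c_h\,\epsilon^{-h}\,n\log^{h+1}(2n/\epsilon).
\]
\end{theorem}
This also fails for $\theta>1$.
Suppose that the factors have $Z$ nonzero entries in total.
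Put into $\LB$ the rank-one terms whose two vectors together have at least $\sqrt n$ nonzero entries, and put the others into $\SB$.
Then $r\le Z/\sqrt n$ and $\rho\le Z\sqrt n$.
Theorem~\ref{thm:lower}(d) therefore forces $Z\ge c_\epsilon n^{5/4}$ on a planar graph with $3n$ vertices.

\subsection{Construction}\label{sec:construction}

\paragraph{Layers.}
A matrix $\PB$, possibly rectangular, is a \emph{kernel on $G$} if $-\log\PB\simeq[d(x_i,y_j)]$ for some edge lengths and some vertices $x_i,y_j$.
If $\TB$ is a Sinkhorn plan on $G$ with exponent $1$, then $\PB=\diag(\pB)^{-1}\TB$ is a kernel on $G$, because $\eta$ can be absorbed into the lengths.
Its rows sum to one.
For $0\le a<b$ define the \emph{layer}
\[
\PB^{[a,b]}=\min(\PB,b)-\min(\PB,a).
\]
The part of $\PB$ above height $1/k$ has at most $k$ nonzero entries per row.
It remains to approximate the layer $\PB^{[0,1/k]}$ in low rank.

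\paragraph{Clustering by random probes.}
Algorithm~\ref{alg:cluster} throws random points into a layer and groups the rows that lie above the same points.

\begin{algorithm}[ht]
\caption{$\cluster(\PB,\pB,a,b,\lambda)$, for a matrix $\PB$ with $n$ columns}\label{alg:cluster}
\begin{algorithmic}[1]
\State Draw $N=\lfloor\lambda n(b-a)\rfloor$ independent uniform points $(j_s,t_s)$ from $[n]\times(a,b)$.
\State Group the rows into classes by their \emph{signature} $\sigma(i)=\{s\in[N]:P_{ij_s}>t_s\}$.
\State In each class choose one representative, with probability proportional to $p_i$.
\State Retain the classes whose signature has at most $2\lambda$ elements.
\State For $i$ in a retained class with representative $i'$, set $\QB_i=\PB^{[a,b]}_{i'}$. Set the other rows to zero.
\State \textbf{Return} $\QB$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:layer}
Let $\PB$ be an $m\times n$ kernel on a graph with no $K_h$ minor, $h\ge3$, and let its row sums be at most one.
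Let $\pB\in\mathbb{R}^m$ be positive, let $0\le a<b$, and let $\lambda\ge1$ be an integer.
Algorithm~\ref{alg:cluster} always retains at most $1+c_h\lambda^hn(b-a)$ classes, and
\[
\EBB\sum_ip_i\big\|\QB_i-\PB^{[a,b]}_i\big\|_1\le\frac{2h}{\lambda}\sum_ip_i .
\]
\end{proposition}
Each retained class contributes one non-negative rank-one term to $\diag(\pB)\QB$.

\paragraph{Restoring the marginals.}
Algorithm~\ref{alg:main} ends with the rounding step of \citet{altschuler2017}, recalled in Lemma~\ref{lem:round}.
This step rescales rows and columns and adds one rank-one term.
It therefore preserves $\rho$ and increases $r$ by at most one.

\begin{algorithm}[ht]
\caption{Compression of a Sinkhorn plan with exponent $1$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$, $h$, the support points, $\pB$, $\qB$, $\eta$, the potentials $\fB,\gB$ in (\ref{eq:gibbs}), $k$ and $\epsilon$.
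\State Let $\PB$ denote $\diag(\pB)^{-1}\TB$ (this matrix is never formed).
\State $\SB=\diag(\pB)\,(\PB-1/k)_+$.
\State $\LB=\diag(\pB)\,\cluster(\PB,\pB,0,1/k,\lceil12h/\epsilon\rceil)$.
\State \textbf{Return} $\hat\TB=\round(\LB+\SB)$ in factored form.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}\label{sec:complexity}
We count operations on real numbers and take the potentials as given.

\begin{proposition}\label{prop:time}
The output of Algorithm~\ref{alg:main} obeys the bounds on $r$ and $\rho$ in Theorem~\ref{thm:upper}, and $\EBB\|\hat\TB-\TB\|_1\le\epsilon$.
For fixed $h$ and $\epsilon$, it can be computed in $\OM\big((k+n/k)\,\bar n\log\bar n\big)$ operations, where $\bar n=n+|V(G)|$.
\end{proposition}
On a graph with $\OM(n)$ vertices, $k=\lceil\sqrt n\rceil$ gives $\OM(n^{3/2}\log n)$ operations, whatever the value of $\eta$.

\section*{Conclusion}
For distance costs, low-rank plus sparse plans of subquadratic size approximate all Sinkhorn plans exactly when the graphs exclude a minor.
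For higher powers of the distance, they do so exactly when the treewidth is bounded.
In both cases the exponent is $3/2$.
We have not determined the best dependence on $\epsilon$, whether the logarithms in Theorem~\ref{thm:tw} are needed, or the exponent in $[7/4,2]$ for $\theta>1$ on planar graphs with only $\OM(n)$ vertices.

\clearpage
\appendix
\section{Omitted Proofs}

\subsection{Auxiliary Lemmas}
A set family \emph{shatters} $J$ if every subset of $J$ is the intersection of $J$ with a member of the family.
Its \emph{VC-dimension} is the largest size of a shattered set.
We use three classical facts.

\begin{lemma}\label{lem:classical}
Let $\FM$ be a family of subsets of $[u]$ with VC-dimension at most $v$.
\begin{enumerate}
\item[(i)] $|\FM|\le(u+1)^v$ \citep{sauer1972}.
\item[(ii)] At most $v|\FM|$ unordered pairs of members of $\FM$ differ in exactly one element \citep{haussler1994}.
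\end{enumerate}
Moreover, (iii) for each $h$ there is $\gamma_h$ such that every graph with $u$ vertices and no $K_h$ minor, connected or not, has at most $\gamma_hu$ edges \citep{mader1967}.
\end{lemma}

\begin{lemma}[Rounding, after \citealp{altschuler2017}]\label{lem:round}
For $\XB\ge0$ there are diagonal matrices $\DB_1,\DB_2\ge0$ and vectors $\uB,\vB\ge0$ such that $\round(\XB)=\DB_1\XB\DB_2+\uB\vB^\top$ lies in $\Pi(\pB,\qB)$, and $\|\round(\XB)-\TB\|_1\le6\|\XB-\TB\|_1$ for every $\TB\in\Pi(\pB,\qB)$.
\end{lemma}
\begin{proof}
Let $\delta=\|\XB-\TB\|_1$.
Scale each row whose sum exceeds $p_i$ down to sum $p_i$, and then treat the columns likewise.
Each of the two steps removes mass at most $\delta$.
The result is within $3\delta$ of $\TB$, and its marginals fall short of $\pB$ and $\qB$ by non-negative vectors $\pB'$ and $\qB'$ of equal mass $\mu\le3\delta$.
If $\mu>0$, add $\pB'\qB'^\top/\mu$, which has mass $\mu$.
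\end{proof}

A matrix $\WB$ is \emph{Monge} if $\Delta_{ij}=W_{ij}-W_{i,j-1}$ is non-increasing in $i$ for each $j\ge2$.
Encoding a matrix in the edge lengths of a grid is a standard device; see, e.g., \citet{abboud2016}.

\begin{lemma}\label{lem:grid}
For every $m\times n$ Monge matrix $\WB$ there are positive edge lengths on the $m\times n$ grid with $[d((i,1),(1,j))]\simeq\WB$.
\end{lemma}
\begin{proof}
Take $Z>2\sum_{ij}|\Delta_{ij}|$.
Give the edge from $(i,j-1)$ to $(i,j)$ length $Z+\Delta_{ij}$, and give all edges between different rows length $Z$.
By the choice of $Z$, a shortest path from $(i,1)$ to $(1,j)$ has the least possible number of edges, $i+j-2$.
It thus enters each of the columns $2,\dots,j$ once, in a row of index at most $i$.
By the Monge property it is best to use row $i$ every time.
The distance is therefore $(i+j-2)Z+W_{ij}-W_{i1}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:approx}}
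The upper bounds use Proposition~\ref{prop:layer}, which is proved independently in Section~\ref{sec:layerproof}.
In all three of them, $\PB=\diag(\pB)^{-1}\TB$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg:main}, so that $\lambda=\lceil12h/\epsilon\rceil$.
The rows of $\PB$ sum to one, hence $\|\SB\|_0\le nk$.
Since $\TB=\SB+\diag(\pB)\PB^{[0,1/k]}$, Proposition~\ref{prop:layer} gives
\[
\rankp(\LB)\le1+c_h\lambda^hn/k,\qquad \EBB\|\LB+\SB-\TB\|_1\le 2h/\lambda\le\epsilon/6 .
\]
By Lemma~\ref{lem:round}, $\hat\TB\in\Om$ with $\rho\le nk$ and $r\le2+c_h\lambda^hn/k$, and $\EBB\|\hat\TB-\TB\|_1\le\epsilon$.
The additive $2$ is absorbed because $k\le n$.
Some outcome has error at most the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $\Lambda=\lceil\log_2(12n/\epsilon)\rceil$ and $\lambda=\lceil24h\Lambda/\epsilon\rceil$.
As $\PB\le1$,
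\[
\PB=\min(\PB,2^{-\Lambda})+\sum_{l=1}^{\Lambda}\PB^{[2^{-l},2^{-l+1}]} .
\]
Discard the first term, whose row sums are at most $\epsilon/12$.
Apply Algorithm~\ref{alg:cluster} to each layer, add the outputs, and multiply by $\diag(\pB)$.
The expected distance to $\TB$ is at most $\epsilon/12+2h\Lambda/\lambda\le\epsilon/6$.
Fix an outcome that attains this bound.

In layer $l$ the classes are disjoint, so the left vectors have at most $n$ nonzero entries in total.
There are at most $1+c_h\lambda^hn2^{-l}$ right vectors.
Each is a row of the layer, and so has at most $\min(n,2^l)$ nonzero entries.
All layers together use at most $\Lambda(2+c_h\lambda^h)n$ nonzero entries.
Rounding adds at most $2n$ more and leaves error at most $\epsilon$.
\end{proof}

For Theorem~\ref{thm:tw} we need the range searching decomposition of \citet{cabello2009}, which also underlies \citet{choromanski2026}.
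We include a proof in the form we use.

\begin{lemma}\label{lem:hubs}
If $G$ has treewidth at most $\tau$, then $[n]\times[n]$ has a partition into rectangles $I\times J$ with two properties.
Each row index and each column index occurs in at most $M=c_\tau\log^{\tau+1}(2n)$ rectangles.
For each rectangle there is a vertex $v$ such that $d(x_i,y_j)=d(x_i,v)+d(v,y_j)$ on it.
\end{lemma}
\begin{proof}
Fix a tree decomposition of width at most $\tau$, and place each of the $2n$ indices at a node whose bag contains its vertex.
Consider a set of at least two indices.
Choose a node, with bag $B$, whose removal leaves at most half of them in each component of the tree.
Group the indices by component, and let each index placed at the chosen node form its own group.
Merge the groups into two parts, each holding at most three quarters of the indices.
The row--column pairs split between the parts form two rectangles, and for each such pair every path from $x_i$ to $y_j$ meets $B$.

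Order $B$, and assign each such pair to the first $v\in B$ minimizing $d(x_i,v)+d(v,y_j)$.
The pairs assigned to $v$ are described by at most $\tau$ conditions, each of the form $\alpha_i<\beta_j$ or $\alpha_i\le\beta_j$.
To impose one condition on a rectangle, sort its numbers $\alpha_i$ and $\beta_j$ into one list, breaking ties so that the condition says that $i$ precedes $j$.
Halve the list recursively, and at each split take the rows of the first half times the columns of the second.
This partitions the pairs satisfying the condition into rectangles, with each index in $\OM(\log 2n)$ of them.
Imposing the conditions in turn, for every $v$, puts each index in at most $c_\tau\log^\tau(2n)$ rectangles.
Now recurse on the two parts, with the same graph and tree decomposition.
The recursion has depth $\OM(\log2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
On a rectangle $I\times J$ of Lemma~\ref{lem:hubs} we have $C_{ij}=(\alpha_i+\beta_j)^\theta$ with $\alpha_i,\beta_j\ge0$.
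Order the $\alpha_i$ decreasingly and the $\beta_j$ increasingly.
By convexity this block of $\CB/\eta$ is Monge.
By Lemma~\ref{lem:grid}, the corresponding block of $\PB$ is a kernel on a grid, which has no $K_5$ minor.
Its row sums are at most one.

If $|J|\le k$, put the whole block of $\TB$ into $\SB$.
These blocks contain at most $k\sum|I|\le Mnk$ entries.
On each other block, put $p_i(P_{ij}-1/k)_+$ into $\SB$, which takes at most $nk$ entries overall.
Approximate the remainder of the block by Proposition~\ref{prop:layer}, with $h=5$, $[a,b]=[0,1/k]$ and $\lambda=\lceil60M/\epsilon\rceil$.
Since $|J|>k$, this takes $\OM(\lambda^5|J|/k)$ rank-one terms.
Summing over blocks gives rank $\OM(\lambda^5Mn/k)$.
The expected error is at most $\frac{10}{\lambda}\sum_{I\times J}\sum_{i\in I}p_i\le10M/\lambda\le\epsilon/6$.
Lemma~\ref{lem:round} completes the proof.
\end{proof}

We turn to the lower bounds.
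A \emph{pattern} is a nonempty set $E$ of positions in a matrix, and $\mathbf{1}_E$ is its indicator matrix.
Call $E$ \emph{$\beta$-thin} if every non-negative matrix $\RB$ of rank at most one satisfies
\begin{equation}\label{eq:thin}
\sum_{(i,j)\in E}\min(R_{ij},1)\le\beta+2\sum_{(i,j)\notin E}R_{ij}.
\end{equation}
This is a variant of the corruption bound from communication complexity \citep{razborov1992}.

\begin{lemma}\label{lem:thinbound}
Let $E$ be $\beta$-thin, and let $\LB,\SB\ge0$ with $\rankp(\LB)\le r$ and $\|\SB\|_0\le\rho$.
If $\|\LB+\SB-\mathbf{1}_E/|E|\|_1\le\epsilon$, then $r\beta+\rho\ge(1-2\epsilon)|E|$.
\end{lemma}
\begin{proof}
Multiply all matrices by $|E|$.
Let $e_1$ and $e_2$ be the $\ell_1$ errors on and off $E$, so that $e_1+e_2\le\epsilon|E|$.
Use $\min(L_{ij},1)\ge1-|1-L_{ij}|$ at the positions of $E$ where $S_{ij}=0$.
Then use subadditivity of $\min(\cdot,1)$ and apply (\ref{eq:thin}) to each rank-one term of $\LB$.
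This gives
\[
|E|-\rho-e_1\le\sum_{(i,j)\in E}\min(L_{ij},1)\le r\beta+2\sum_{(i,j)\notin E}L_{ij}\le r\beta+2e_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
For every $\nu\ge2$ there is a $26\nu$-thin pattern $E_\nu\subseteq[\nu]^2$ with $|E_\nu|\ge\nu^2/2$.
\end{lemma}
\begin{proof}
Call $F\subseteq[\nu]^2$ a \emph{staircase} if its columns, viewed as sets of rows, are totally ordered by inclusion.
A staircase is determined by its row counts $\alpha_i$ and column counts $\beta_j$, since $(i,j)\in F$ if and only if $\alpha_i\ge|\{j':\beta_{j'}\ge\beta_j\}|$.

Let $E$ contain each position independently with probability $1/2$, and put $\phi(F)=|F\cap E|-2|F\setminus E|$.
Then $\EBB\,2^{\phi(F)/2}=\zeta^{2|F|}$, where $\zeta^2=\frac12(\sqrt2+\frac12)$ and $0<\zeta<63/64$.
Since $2|F|=\sum_i\alpha_i+\sum_j\beta_j$, summing over all possible counts gives
\[
\EBB\sum_{F\text{ staircase}}2^{\phi(F)/2}\le(1-\zeta)^{-2\nu}\le2^{12\nu}.
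\]
By Markov's inequality, with probability at least $1-2^{-\nu}\ge3/4$ every staircase has $\phi(F)\le26\nu$.
By symmetry, $|E|\ge\nu^2/2$ with probability at least $1/2$.
Fix $E$ with both properties.
For $\RB\ge0$ of rank at most one, each set $F_z=\{(i,j):R_{ij}>z\}$ is a staircase.
Hence
\[
\sum_{(i,j)\in E}\min(R_{ij},1)-2\sum_{(i,j)\notin E}\min(R_{ij},1)=\int_0^1\phi(F_z)\,dz\le26\nu,
\]
which implies (\ref{eq:thin}).
\end{proof}

For a pattern $E$, define $E(t,m)$ by placing $t$ copies of $E$ along the diagonal and then repeating every row and every column $m$ times.
Thus $|E(t,m)|=tm^2|E|$.

\begin{lemma}\label{lem:blocks}
If $E$ is $\beta$-thin, then $E(t,m)$ is $m^2\beta$-thin.
\end{lemma}
\begin{proof}
First let $m=1$ and $\RB=\uB\vB^\top$ with $\uB,\vB\ge0$.
Let $U_l$ and $V_l$ be the sums of $\uB$ and $\vB$ over block $l$, and let $l^*$ maximize $U_l$.
The diagonal blocks other than $l^*$ have total mass $\sum_{l\ne l^*}U_lV_l\le U_{l^*}\sum_{l\ne l^*}V_l$, which is at most the mass of $\RB$ outside the diagonal blocks.
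Adding (\ref{eq:thin}) for block $l^*$ shows that $E(t,1)$ is $\beta$-thin.

For general $m$, average $\RB$ over each $m\times m$ group of repeated positions.
This keeps the rank at most one and preserves the mass off the pattern.
By concavity it does not decrease the left side of (\ref{eq:thin}).
For the averaged matrix, the required inequality is $m^2$ times the one for $E(t,1)$.
\end{proof}

Call a matrix \emph{$(G,\theta)$-attainable} if it is a limit of matrices $\CB'\simeq[d(x_i,y_j)^\theta]$, where the support points are fixed and the edge lengths of $G$ vary.
This property is preserved under $\simeq$.
The next lemma is the source of the difference between $\theta=1$ and $\theta>1$.

\begin{lemma}\label{lem:linearize}
Let $\theta>1$, let $G$ have distance $d$, and let $\alpha_i,\beta_j$ be real numbers.
Form $G^+$ by attaching a new leaf $x_i'$ to $x_i$ for each $i$, and a new leaf $y_j'$ to $y_j$ for each $j$.
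Then $[d(x_i,y_j)+\alpha_i\beta_j]$ is $(G^+,\theta)$-attainable, with the leaves as support points.
\end{lemma}
\begin{proof}
For small $\delta>0$, multiply the lengths in $G$ by $(\theta-1)\delta^2$.
Give the new edges lengths $\frac12+\delta\alpha_i$ and $\frac12+\delta\beta_j$.
The distance from $x_i'$ to $y_j'$ is $1+\delta(\alpha_i+\beta_j)+(\theta-1)\delta^2d(x_i,y_j)$.
Its $\theta$th power is
\[
1+\theta\delta(\alpha_i+\beta_j)+\theta(\theta-1)\delta^2\Big(d(x_i,y_j)+\tfrac12(\alpha_i+\beta_j)^2\Big)+\OM(\delta^3).
\]
Divide by $\theta(\theta-1)\delta^2$, which amounts to rescaling all lengths.
Remove the terms that depend on at most one index, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a $(G,\theta)$-attainable matrix $\CB\ge0$ vanishes exactly on a $\beta$-thin pattern $E$.
As $\eta\to0$, the matrix $\exp(-\CB/\eta)$, normalized to mass one, tends to $\mathbf{1}_E/|E|$.
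Fix a small $\eta$, and then replace $\CB$ by a sufficiently close $\CB'\simeq[d(x_i,y_j)^\theta]$.
By (\ref{eq:gibbs}) we obtain a Sinkhorn plan $\TB$ on $G$ within $(1-2\epsilon)/4$ of $\mathbf{1}_E/|E|$.
By Lemma~\ref{lem:thinbound}, every $\LB+\SB$ as in the theorem satisfies
\begin{equation}\label{eq:master}
r\beta+\rho\ge(\tfrac12-\epsilon)|E| .
\end{equation}
So $r\ge c_\epsilon|E|/\beta$ or $\rho\ge c_\epsilon|E|$.
It remains to choose $\CB$ in each case.

{\bf (a)} Give all edges length one.
Choose $t=\lfloor n/k\rfloor\ge n/(2k)$ vertices, and place $k$ source points and $k$ target points on each.
Place the remaining points anywhere, and add $1$ to their rows and columns of the cost matrix.
The zero pattern consists of $t$ diagonal $k\times k$ blocks.
The full $1\times1$ pattern is $1$-thin, and adding empty rows and columns preserves thinness.
By Lemma~\ref{lem:blocks}, (\ref{eq:master}) holds with $\beta=k^2$ and $|E|=tk^2$.

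{\bf (b)} Give the edge $x_iy_j$ of $K_{n,n}$ length $2$ if $(i,j)\in E_n$, and length $3$ otherwise.
Every edge is a shortest path, so $d(x_i,y_j)-2$ is non-negative and vanishes exactly on $E_n$.
Here $\beta=26n$ and $|E|\ge n^2/2$.

{\bf (c) and (d)} Let $n=\nu tm$ with $\nu\ge2$.
Put $X_{ij}=0$ for $(i,j)\in E_\nu$ and $X_{ij}=1$ otherwise.
The mixed second differences of $\XB$ are at most $2$, so $W_{ij}=X_{ij}-2ij$ is Monge.
Realize $\WB$ on the $\nu\times\nu$ grid by Lemma~\ref{lem:grid}.
For each $(i,l)\in[\nu]\times[t]$, take $m$ source points at the grid vertex $(i,1)$, with $\alpha=2(i+Kl)$, where $K=5\nu$.
For each $(j,l')\in[\nu]\times[t]$, take $m$ target points at $(1,j)$, with $\beta=j-Kl'$.
Lemma~\ref{lem:linearize} gives a planar graph with $\nu^2+2n$ vertices on which the matrix with entries
\[
X_{ij}-2ij+2(i+Kl)(j-Kl')\ \simeq\ X_{ij}+K^2(l-l')^2+2K(i+j)(l-l')
\]
is attainable.
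Indeed, the two sides differ by $(K^2l^2+2Kil)+(K^2l'^2-2Kjl')$, a row term plus a column term.
For $l=l'$ the right side is $X_{ij}$.
For $l\ne l'$ it is at least $K|l-l'|(K-4\nu)>0$.
So its zero pattern is $E_\nu(t,m)$, which is $26\nu m^2$-thin and has at least $tm^2\nu^2/2=n^2/(2t)$ positions.
By (\ref{eq:master}),
\[
r\ge c_\epsilon\,t\nu\qquad\text{or}\qquad\rho\ge c_\epsilon\,n^2/t .
\]
For (c) take $\nu=n$ and $t=m=1$.
For (d) take $\nu=n^{1/2}$ and $t=m=n^{1/4}$.

Finally, let $G$ be a minor of $G'$.
In $G'$, give the contracted edges length zero, give one edge representing each edge of $G$ its length in $G$, and give every other edge a length larger than the diameter of $G$.
This reproduces the distances of $G$ among distinct vertices of $G'$.
Hence every Sinkhorn plan on $G$ is also one on $G'$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:construction}}\label{sec:layerproof}
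Fix vertices $v_1,\dots,v_N$ of $G$, not necessarily distinct, and real offsets $\omega_1,\dots,\omega_N$.
Write $\psi_s(x)=d(x,v_s)+\omega_s$.
A \emph{ball} is a set $\{s\in[N]:\psi_s(x)<z\}$, where $x$ is a vertex and $z$ is real.
The next lemma adapts the minor argument of \citet{chepoi2007} and \citet{bousquet2015}, and the count in \citet[Lemma~4]{bousquet2021}.
The sampling step goes back to \citet{clarkson1989}.

\begin{lemma}\label{lem:balls}
Let $G$ have no $K_h$ minor, $h\ge3$.
The family of balls has VC-dimension at most $h-1$.
For each integer $\ell\ge2$, there are at most $c_hN\ell^{h-1}$ nonempty balls with at most $\ell$ elements.
\end{lemma}
\begin{proof}
There are finitely many balls, and each is defined by a pair $(x,z)$ with $\psi_s(x)\ne z$ for all $s$.
A small perturbation of the offsets therefore destroys no ball.
So we may assume that $\psi_1(x),\dots,\psi_N(x)$ are distinct for every vertex $x$.

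For $J\subseteq[N]$, let $\Gamma_J$ be the graph on $J$ in which $s$ and $s'$ are adjacent if some ball meets $J$ in exactly $\{s,s'\}$.
We claim that $\Gamma_J$ has no $K_h$ minor.
Attach a leaf $\hat s$ to $v_s$ for every $s\in J$.
Since $h\ge3$, the enlarged graph has no $K_h$ minor.
Let the \emph{cell} of $s$ consist of $\hat s$ and the vertices $x$ of $G$ at which $s$ minimizes $\psi_s(x)$ over $J$.
If $x$ is in this cell, then by the triangle inequality so is every vertex on a shortest path from $x$ to $v_s$.
The cells are thus connected and disjoint.

Suppose that the ball defined by $(x,z)$ meets $J$ in $\{s,s'\}$.
If a vertex $u$ on a shortest path from $x$ to $v_s$ lies in the cell of $s''$, then
\[
\psi_{s''}(x)\le d(x,u)+\psi_{s''}(u)\le d(x,u)+\psi_s(u)=\psi_s(x)<z,
\]
so $s''\in\{s,s'\}$.
The same holds on a shortest path from $x$ to $v_{s'}$.
Hence a walk from $\hat s$ to $\hat s'$ stays inside the two cells, and some edge joins them.
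Contracting the cells shows that $\Gamma_J$ is a minor of the enlarged graph, which proves the claim.
If $J$ is shattered, then $\Gamma_J$ is complete, so $|J|\le h-1$.

Now call $s$ and $s'$ \emph{close} if some ball with at most $\ell$ elements contains both.
Given $I\subseteq[N]$, form $J$ by keeping each element of $I$ independently with probability $1/\ell$.
A close pair in $I$ becomes an edge of $\Gamma_J$ with probability at least $\ell^{-2}(1-1/\ell)^{\ell-2}\ge1/(e\ell^2)$.
By Lemma~\ref{lem:classical}(iii), the expected number of edges of $\Gamma_J$ is at most $\gamma_h|I|/\ell$.
So every $I$ contains at most $e\gamma_h\ell|I|$ close pairs.
Repeatedly removing an element with the fewest close partners orders $[N]$ so that each element is close to at most $2e\gamma_h\ell$ later ones.
A nonempty ball with at most $\ell$ elements is determined by its first element $s$ and its intersection with the later elements close to $s$.
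By Lemma~\ref{lem:classical}(i), there are at most $N(2e\gamma_h\ell+1)^{h-1}$ such balls.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Write $P_{ij}=\exp(f_i+g_j-d(x_i,y_j))$.
Then
\begin{equation}\label{eq:signature}
s\in\sigma(i)\iff d(x_i,y_{j_s})+(\log t_s-g_{j_s})<f_i .
\end{equation}
Every signature is therefore a ball.
By Lemma~\ref{lem:balls}, at most $1+c_hN(2\lambda)^{h-1}$ classes are retained.
Since $N\le\lambda n(b-a)$, the first assertion follows.

For the error we use the leave-one-out argument of \citet{haussler1995}.
Normalize $\sum_ip_i=1$.
Give $[n]\times(a,b)$ the product of counting measure and Lebesgue measure, with total measure $V=n(b-a)$.
Let $A_i$ be the set of its points $(j,t)$ with $t<P_{ij}$.
Then $A_i$ has measure $\|\PB_i^{[a,b]}\|_1\le1$, and $A_i\triangle A_{i'}$ has measure $\|\PB^{[a,b]}_i-\PB^{[a,b]}_{i'}\|_1$.
Draw a row $i$ from $\pB$, and let $i'$ be the representative of its class, whether retained or not.
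Given the probes and the class, $i$ and $i'$ are independent and have the same law.
Draw one more independent probe, numbered $N+1$.
Then
\[
\EBB\big\|\PB^{[a,b]}_i-\PB^{[a,b]}_{i'}\big\|_1=V\cdot\Pr\big[(j_{N+1},t_{N+1})\in A_i\triangle A_{i'}\big].
\]
Condition on all $N+1$ probes.
For $F\subseteq[N+1]$, let $\mu(F)$ be the $\pB$-mass of the rows whose signature with respect to these probes is $F$, and set
\[
\Phi_s=\sum_{F\not\ni s}\min\{\mu(F),\mu(F\cup\{s\})\}.
\]
The last probe splits a class into two parts, of masses $\mu_0$ and $\mu_1$, say.
This class contributes $2\mu_0\mu_1/(\mu_0+\mu_1)\le2\min(\mu_0,\mu_1)$ to the conditional probability, which is therefore at most $2\Phi_{N+1}$.
For $z>0$, the family $\FM_z=\{F:\mu(F)>z\}$ consists of balls, so its VC-dimension is at most $h-1$.
Lemma~\ref{lem:classical}(ii) gives
\[
\sum_{s=1}^{N+1}\Phi_s=\int_0^\infty\big|\{\{F,F'\}\subseteq\FM_z:|F\triangle F'|=1\}\big|\,dz\le(h-1)\int_0^\infty|\FM_z|\,dz=h-1 .
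\]
The probes are exchangeable, so all $\Phi_s$ have the same expectation.
As $N+1>\lambda V$,
\[
\EBB\big\|\PB^{[a,b]}_i-\PB^{[a,b]}_{i'}\big\|_1\le\frac{2(h-1)V}{N+1}\le\frac{2(h-1)}{\lambda}.
\]
It remains to account for the discarded classes.
For a fixed row, $|\sigma(i)|$ is binomial with mean and variance at most $N/V\le\lambda$.
By Chebyshev's inequality it exceeds $2\lambda$ with probability at most $1/\lambda$, and in that event the row has error at most one.
The total expected error is at most $(2h-1)/\lambda$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:complexity}}
\begin{proof}[Proof of Proposition~\ref{prop:time}]
The bounds on $r$, $\rho$ and the expected error were obtained in the proof of Theorem~\ref{thm:upper}.
By Lemma~\ref{lem:classical}(iii), $G$ has $\OM(\bar n)$ edges.

Consider $\OM(n)$ sites $v_s$ with offsets $\omega_s$, and rank them at each vertex $x$ by $\psi_s(x)$, breaking ties by index.
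If $s$ is among the first $\ell$ sites at $x$, it is among the first $\ell$ at every vertex of a shortest path from $x$ to $v_s$.
So we may run Dijkstra's algorithm from all sites at once and let each vertex accept and forward only its first $\ell$ distinct sites.
For $\ell=\OM(n)$, this finds the first $\ell$ sites of every vertex in $\OM(\ell\,\bar n\log\bar n)$ operations.

With sites $y_j$, offsets $-g_j$ and $\ell=k$, we obtain the $k$ largest entries of each row of $\PB$, and hence $\SB$.
With the probes as sites and $\ell=2\lambda+1$, relation (\ref{eq:signature}) yields each signature or shows that its class is discarded.
Sorting the signatures gives the classes.
Each of the $\OM(n/k)$ representative rows takes one ordinary run of Dijkstra's algorithm.
Rounding needs only row and column sums, and takes $\OM(nr+\rho)$ operations in factored form.
\end{proof}

\end{document}
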